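# How Many Controls Does a Tangential Wasserstein Projection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tangential Wasserstein projection replicates a target measure by a convex combination of the optimal transport maps from the target to $J$ control measures. We study its worst-case error over absolutely continuous targets on a convex body in $\mathbb R^d$ when the controls are chosen optimally. If $d\ge2$ and the controls obey a common density bound, the error is at least of order $(\log J)^{-1/d}$, even for nearly uniform targets. This is the rate of nearest-neighbour matching, and the bound also holds for Wasserstein barycenters. If the controls are only required to live on a dilate of the body by a factor $t>1$, then for all $t$ outside a discrete set the error has exact order $J^{-1/(2N-2)}$. Here $N$ is the least number of levels of an unbiased cyclically monotone quantizer from the body to its dilate. Without dilation, the order is $J^{-1/(2^{d+1}-2)}$ on the cube and, for $d\ge2$, $(\log\log J/\log J)^{2/(d-1)}$ on the ball.

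## 1. Introduction

Projection methods approximate a target by a weighted combination of other objects. One reason to combine objects is that a small collection may then replicate targets which are far from each of its members. This paper measures that gain when the objects are probability measures.

We consider the tangential Wasserstein projection of Gunsilius, Hsieh and Lee (2022). It computes the optimal transport maps from a target to $J$ controls and finds the convex combination of these maps that is closest to the identity. Its authors interpret this as a projection onto a generalized geodesic convex hull, and they report close replication with few controls in experiments. They do not bound the distance from the target to the hull. We ask how small this distance can be made, uniformly over targets, by the best possible choice of controls.

The difficulty is that the hull depends on the target. The projections of all targets therefore do not lie in one family with $J$ parameters, and lower bounds from metric entropy or linear widths do not apply. Indeed, an $\varepsilon$-net of the measures on a cube has size exponential in $\varepsilon^{-d}$, yet polynomially many controls fit all of them within $\varepsilon$.

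We treat two restrictions on the controls: a bound on their densities and a bound on their supports. For $d\ge2$ and absolutely continuous targets, the table gives the number of controls that is necessary and sufficient for worst-case error $\varepsilon$. Here $K$ is a convex body with the origin in its interior.

| Targets | Controls | Number of controls |
|---|---|---|
| on $K$, density $\le\Lambda$, where $\Lambda>1/\mathrm{vol}(K)$ | density $\le\Lambda$, any support | $\exp\Theta(\varepsilon^{-d})$ |
| on a ball | on the same ball | $\exp\Theta\big(\varepsilon^{-(d-1)/2}\log\frac1\varepsilon\big)$ |
| on a cube | on the same cube | $\Theta\big(\varepsilon^{-(2^{d+1}-2)}\big)$ |
| on $K$ | on $tK$, for $t>1$ outside a discrete set | $\Theta\big(\varepsilon^{-(2N-2)}\big)$ |

The first row is already attained by matching the target to its nearest control. Under a density bound, optimizing the weights therefore cannot improve the worst-case error by more than a constant factor. We prove the same for the barycentric regression of Bonneel et al. (2016). This obstruction is multivariate: on the line, polynomially many controls with bounded densities suffice. In the last row, $N$ is an integer determined by $K$ and $t$, so the exponent is always even and changes by jumps.

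The closest earlier work is Werenski et al. (2024). They pose the problem of representational capacity, both for the barycentric model of Werenski et al. (2022) and for its linearization at a fixed base measure. They show that the measures on $\{0,1\}$ generate a dense set of measures on $[0,1]$, and that the analogous statement for the linearized model can fail in the plane. These results concern infinite families and give no rates.

Quantitative results exist on the line, where quantile functions make the problem linear (Ehrlacher et al., 2020; Jiang et al., 2023). They include a logarithmic lower bound for a particular family of discrete measures (Dusson et al., 2026). Do et al. (2023) study approximation by sparse barycenters of given multivariate measures. To our knowledge, none of the rates in the table was known.

## 2. Methodology

### 2.1. Tangential projections and barycenters

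Throughout, $K\subseteq L\subset\mathbb R^d$ are convex bodies, that is, compact convex sets with nonempty interior. We write $|K|$ for volume, $U$ for the uniform distribution on $K$, $\Delta^J$ for the probability simplex in $\mathbb R^J$, and $q(x)=|x|^2/2$. Positive constants $c,C$ never depend on $J$ or on the individual measures.

Let $P$ be absolutely continuous on $K$ and let $Q$ have a finite second moment. By Brenier's theorem (Villani, 2003, Theorem 2.12), there is a lower semicontinuous convex $\varphi$ with $(\nabla\varphi)_\#P=Q$, and $\nabla\varphi$ is the unique optimal transport map. We call $\varphi$ a *potential* of $(P,Q)$. If $Q$ is supported in $L$, then $\varphi$ can be taken finite on $\mathbb R^d$ with all subgradients in $L$.

Given a target $P_0$ and controls $P_1,\dots,P_J$, let $\varphi_j$ be a potential of $(P_0,P_j)$ and put
$$r(P_0)=\min_{\lambda\in\Delta^J}\Big\|\sum_{j=1}^J\lambda_j\nabla\varphi_j-\mathrm{Id}\Big\|_{L^2(P_0)}.\tag{2.1}$$
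For a minimizer $\lambda^*$, the tangential projection is $P_\pi=(\sum_j\lambda_j^*\nabla\varphi_j)_\#P_0$. Since $\sum_j\lambda_j^*\varphi_j$ is convex, $r(P_0)=W_2(P_0,P_\pi)$.

A *barycenter* of the controls with weights $\lambda\in\Delta^J$ (Agueh and Carlier, 2011) is a minimizer of
$$F_\lambda(P)=\tfrac12\sum_j\lambda_jW_2^2(P,P_j).$$

### 2.2. The error of the best controls

For a class $\mathcal T$ of targets and a class $\mathcal C$ of admissible controls, define
$$E_J(\mathcal T,\mathcal C)=\inf_{P_1,\dots,P_J\in\mathcal C}\ \sup_{P_0\in\mathcal T}r(P_0).$$
All measures are known exactly, so this error remains however many observations are available.

Let $\mathcal D_\Lambda(S)$ be the set of probability measures on $S$ with finite second moment and density at most $\Lambda$. We write $E_J(K,L)$ when $\mathcal T$ consists of all absolutely continuous probability measures on $K$ and $\mathcal C$ of all probability measures on $L$.

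### 2.3. Unbiased cyclically monotone quantizers

Let $\mathcal F_n(L)$ be the set of functions
$$\varphi(x)=\max_{i\le n}\big(\langle y_i,x\rangle-c_i\big),\qquad y_i\in L,\ c_i\in\mathbb R.$$
We call the $y_i$ *slopes*. The map $\nabla\varphi$ is a cyclically monotone quantizer with at most $n$ levels.

**Definition 2.1.** $N(K,L)$ is the least $n$ such that $q$ lies in the closed convex hull of $\mathcal F_n(L)$ in $C(K)$. It is infinite if there is no such $n$.

Since $q$ is not affine, $N(K,L)\ge2$. After fixing the value of $\varphi$ at one point of $K$ and discarding pieces that are inactive on $K$, the parameters $(y_i,c_i)$ range over a compact set. By weak compactness, $N(K,L)\le n$ therefore holds exactly when some random $\varphi\in\mathcal F_n(L)$ satisfies
$$\mathbb E\,\nabla\varphi(x)=x\quad\text{for almost every }x\in K.\tag{2.2}$$

## 3. Approximation properties of the tangential projection

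We begin with controls that have bounded densities. No assumption is made on their supports or smoothness.

**Proposition 3.1 (Controls with bounded densities).** *Let $d\ge2$, $\Lambda>0$ and $0<\eta\le1/2$. There is $c=c(K,\Lambda,\eta)>0$ with the following property. For all $J\ge2$ and $P_1,\dots,P_J\in\mathcal D_\Lambda(\mathbb R^d)$, there is a target $P_0$ on $K$, whose density is smooth on $K$ and lies between $(1-\eta)/|K|$ and $(1+\eta)/|K|$, such that*
$$r(P_0)\ge c(\log J)^{-1/d}\qquad\text{and}\qquad W_2(P_0,\bar P)\ge c(\log J)^{-1/d}$$
*for every barycenter $\bar P$ of the controls, with any weights.*

**Corollary 3.1 (Matching is rate optimal).** *If $d\ge2$ and $\Lambda>1/|K|$, then for $J\ge2$*
$$E_J\big(\mathcal D_\Lambda(K),\mathcal D_\Lambda(\mathbb R^d)\big)\asymp(\log J)^{-1/d}.$$
*The upper bound is attained by controls in $\mathcal D_\Lambda(K)$, with all weight on the nearest control.*

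The proof perturbs $U$ by small bumps with random signs. A density bound makes the transport cost to a control grow quadratically under this perturbation. A kink in the potential can offset that growth through the first-order term. We prevent this by using oscillating bumps that are almost orthogonal to every kink, which requires $d\ge2$.

The result is false for $d=1$. If $\Lambda>1$, a target in $\mathcal D_\Lambda([0,1])$ has quantile function $u/\Lambda+G(u)$, with $G$ nondecreasing and $0\le G\le1-1/\Lambda$. Take the controls with quantile functions $u/\Lambda+(1-1/\Lambda)\mathbf 1\{u>j/k\}$, $0\le j\le k$. They belong to $\mathcal D_\Lambda([0,1])$. Approximating $G$ by a step function on the grid $\{j/k\}$ gives $r(P_0)\le k^{-1/2}$.

We now allow atoms and restrict the supports instead.

**Proposition 3.2 (Controls with bounded supports).** *Let $d\ge1$ and let $n\ge2$ be an integer. Constants may depend on $n$ and on the convex bodies.*

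1. *If $N(K,L)\ge n$, then $E_J(K,L)\ge cJ^{-1/(2n-2)}$.*
2. *If $N(K,L')\le n$ for a convex body $L'$ with $K\subseteq L'\subset\operatorname{int}L$, then $E_J(K,L)\le CJ^{-1/(2n-2)}$.*
3. *Let $0\in\operatorname{int}K$. Then $N(t)=N(K,tK)$ is finite and nonincreasing for $t>1$. At every $t>1$ where it does not jump,*
$$E_J(K,tK)\asymp J^{-1/(2N(t)-2)}.$$

The exponent has a simple explanation. A good fit must use a control with at least $N$ separated groups of mass. Their masses have $N-1$ degrees of freedom, and each must agree with the target to precision of order $\varepsilon^2$.

The targets used for the lower bound have positive smooth densities on $K$, with every derivative bounded independently of $J$. Their minimum tends to zero as $J$ grows.

## 4. Examples

### 4.1. Example: The cube

Controls often have the same range as the target. This case is not covered by the upper bound in Proposition 3.2. On the cube, the exponent in the lower bound is nevertheless exact.

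**Proposition 4.1.** *For $K=[0,1]^d$, we have $N(K,K)=2^d$ and $E_J(K,K)\asymp J^{-1/(2^{d+1}-2)}$.*

The controls attaining this rate live on the vertices and have masses in $k^{-1}\mathbb Z$. Error $\varepsilon$ requires of order $\varepsilon^{-6}$ controls in the square and $\varepsilon^{-14}$ in three dimensions.

### 4.2. Example: The ball

**Proposition 4.2.** *Let $B$ be the closed unit ball of $\mathbb R^d$, $d\ge2$.*

1. *$N(B,tB)=2$ if and only if $t\ge d$. For $t\ge d$, $E_J(B,tB)\asymp J^{-1/2}$. For $1\le t<d$, $E_J(B,tB)\ge c_tJ^{-1/4}$.*
2. *$N(B,tB)\asymp(t-1)^{-(d-1)/2}$ for $1<t\le2$.*
3. *As $J\to\infty$,*
$$E_J(B,B)\asymp\Big(\frac{\log\log J}{\log J}\Big)^{2/(d-1)}.$$

Thus the exponent jumps infinitely often as the radius decreases from $d$ to $1$, and at radius $1$ no polynomial rate is possible.

## 5. Conclusion

In dimension at least two and under a common density bound, tangential projections and barycenters have the worst-case rate of matching. Controls with atoms can do exponentially better, at a rate governed by the geometry of their permitted support.

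Gunsilius et al. (2022) suggest allowing negative weights. This removes the effect of the support. Dilating a control dilates its transport map, and a point mass at the origin can absorb the remaining weight. After a translation and a rescaling, Proposition 4.2(1) then gives error $O(J^{-1/2})$ for all $K\subseteq L$. We do not know whether negative weights also remove the obstruction in Proposition 3.1. We have also not determined the rate at a general jump of $N(t)$.

## Appendix A. Proofs of the results in the main text

### A.1. Two estimates for convex functions

For a finite convex $f$ on $\mathbb R^k$, set
$$\omega_f(x,r)=\operatorname{diam}\partial f(\bar B(x,r)),\qquad \mathsf D_rf(x)=\sum_{i=1}^k\big[f(x+\rho e_i)+f(x-\rho e_i)-2f(x)\big],$$
where $\rho=2\sqrt k\,r$. The first lemma is a variant of estimates in Carlier et al. (2024b, Section 2).

**Lemma A.1.** *We have $\omega_f(x,r)\le2\mathsf D_rf(x)/r$. If $f$ is $R$-Lipschitz and $\Omega$ is a cube of side $a$, then*
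$$\int_\Omega\omega_f(x,r)\,dx\le C_ka^{k-1}Rr,\qquad\sum_i\omega_f(x_i,r)\le C_ka^{k-1}Rr^{1-k}$$
*for any disjoint open balls $B(x_i,r)\subseteq\Omega$.*

*Proof.* Subtract a supporting affine function, so that $f\ge0=f(x)$. The convex hull of the points $x\pm\rho e_i$ contains $\bar B(x,2r)$, so $f\le\mathsf D_rf(x)$ on that ball. Every subgradient on $\bar B(x,r)$ therefore has norm at most $\mathsf D_rf(x)/r$.

The $i$th second difference is nonnegative, and its integral along any line parallel to $e_i$ is at most $2R\rho^2$. This gives the integral bound. The last bound follows from $\omega_f(x_i,r)\le\omega_f(x,2r)$ for $x\in B(x_i,r)$. ∎

Next we construct the bumps. Let $\mathbb D$ be the open unit disc in $\mathbb R^2$, and fix a nonzero $\chi\in C_c^\infty(\frac12\mathbb D)$. For $A\ge1$, put
$$g_A(z)=A^{-2}\chi(z)\cos(A|z|^2),\qquad b_A=\Delta g_A.$$
Then $b_A=-4|z|^2\chi(z)\cos(A|z|^2)+O(1/A)$ uniformly. For all large $A$ and every line $\ell$,
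$$|b_A|+|\nabla g_A|\le C,\qquad|\nabla b_A|\le CA,\qquad\int b_A^2\ge c,\qquad\Big|\int_\ell g_A\Big|\le CA^{-5/2}.\tag{A.1}$$
For the last bound, note that $|z|^2=t^2+\text{const}$ along $\ell$ in a suitable arclength parameter $t$. Then integrate by parts, using $|\int_0^te^{iAv^2}dv|\le CA^{-1/2}$.

Let $Mf(E)=|\partial f(E)|$ denote the Monge–Ampère measure. We use two standard facts (Gutiérrez, 2001, Chapter 1). First, $Mf$ is a Borel measure that is weakly continuous under locally uniform convergence of $f$. Second, if $f_1,f_2$ are convex and continuous on a convex body and $Mf_1\le Mf_2$ in its interior, then $f_1-f_2$ attains its minimum on the boundary.

**Lemma A.2.** *There is $C_0$, independent of $A$, and for each large $A$ there is $C_A$, such that every finite convex $f$ on $\mathbb R^2$ satisfies*
$$\Big|\int fb_A\Big|\le C_0A^{-5/2}\omega_f(0,1)+C_A\,Mf(\mathbb D)^{1/2}.$$

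*Proof.* First let $f$ be convex and $1$-Lipschitz on $\bar{\mathbb D}$, with $f(0)=0$ and $Mf(\mathbb D)=0$. On a regular inscribed $k$-gon, let $f_k$ be the largest convex function that agrees with $f$ at the vertices. Then $f_k\ge f$, and $f_k-f\le2\pi/k$ on the boundary of the polygon. By the second fact above, this bound holds throughout the polygon.

The function $f_k$ is piecewise affine, and its creases are noncrossing diagonals. Hence
$$f_k(z)=\text{affine}+\sum_iw_i(\langle\nu_i,z\rangle-t_i)_+,\qquad w_i\ge0,\quad|\nu_i|=1.$$
Let $\ell_i$ be the line $\langle\nu_i,z\rangle=t_i$. For smooth $g$ supported inside the polygon, $\int f_k\Delta g=\sum_iw_i\int_{\ell_i}g$.

Fix a nonnegative $\chi_1\in C_c^\infty(\mathbb D)$ equal to $1$ on $\frac34\mathbb D$. Every line meeting $\frac12\mathbb D$ has $\int_\ell\chi_1\ge1$. By (A.1), for large $k$,
$$\Big|\int f_kb_A\Big|\le CA^{-5/2}\sum_iw_i\int_{\ell_i}\chi_1=CA^{-5/2}\int f_k\Delta\chi_1.$$
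Letting $k\to\infty$ and using $|f|\le1$ gives $|\int fb_A|\le C_1A^{-5/2}$, with $C_1$ independent of $A$.

Put $C_0=2C_1$ and fix $A$. Suppose the lemma fails with $C_A=m$ for a function $f^{(m)}$, for every integer $m$. Both sides are positively homogeneous and unchanged by adding affine functions. We may thus assume $f^{(m)}(0)=0$, $0\in\partial f^{(m)}(0)$ and $\omega_{f^{(m)}}(0,1)=1$.

These functions are $1$-Lipschitz on $\bar{\mathbb D}$. The left side is therefore bounded, and $Mf^{(m)}(\mathbb D)\to0$. A subsequence converges uniformly on $\bar{\mathbb D}$ to a function $f$ of the kind treated above. But $|\int fb_A|\ge2C_1A^{-5/2}$, a contradiction. ∎

### A.2. Controls with bounded densities

**Proof of Proposition 3.1.** Let $D=\operatorname{diam}K$. Let $m_j$ be the mean of $P_j$ and $s_j=\int|y-m_j|\,dP_j$ its spread, and write $H_j(P)=\frac12W_2^2(P,P_j)$. Call a probability measure on $K$ *nearly uniform* if its density lies between $1/(2|K|)$ and $3/(2|K|)$.

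We first recall a standard inequality; see Álvarez-Esteban et al. (2016) for the underlying variance identity. If $\bar P$ minimizes $F_\lambda$, then every $P$ satisfies
$$F_\lambda(P)\le F_\lambda(\bar P)+\tfrac12W_2^2(P,\bar P).\tag{A.2}$$
Indeed, couple $\bar X\sim\bar P$ optimally with each $Y_j\sim P_j$ and with $X\sim P$. Minimality forces $\bar X=\sum_j\lambda_jY_j$ almost surely. Hence $\sum_j\lambda_j|X-Y_j|^2=|X-\bar X|^2+\sum_j\lambda_j|\bar X-Y_j|^2$, and taking expectations gives (A.2).

*Step 1: A reasonable fit uses controls of bounded average spread.* Let $P_0$ be nearly uniform and $\lambda\in\Delta^J$. Suppose that the norm in (2.1) is at most $1$ at $\lambda$, or that $W_2(P_0,\bar P)\le1$ for a barycenter $\bar P$ with weights $\lambda$. We claim that
$$\sum_j\lambda_js_j\le s_0/2,\tag{A.3}$$
where $s_0$ depends only on $K$.

Let $\bar x$ and $\Sigma\succeq cI$ be the mean and covariance of $P_0$. Let $G_j$ be the maximum of $\int\langle x-\bar x,y\rangle\,d\gamma$ over couplings $\gamma$ of $P_0$ and $P_j$. It is attained by the optimal transport map. With $e(y)=(y-m_j)/|y-m_j|$, the function
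$$1+\frac1{2D}\Big\langle x-\bar x,\ e(y)-\int e\,dP_j\Big\rangle$$
is the density of a coupling with respect to $P_0\otimes P_j$. Therefore
$$G_j\ge\frac1{2D}\int\langle\Sigma(y-m_j),e(y)\rangle\,dP_j\ge cs_j.$$
In the first case, $\sum_j\lambda_jG_j\le D^2+D$ by Cauchy–Schwarz. In the second case, (A.2) gives
$$\sum_j\lambda_jG_j-\tfrac12\operatorname{tr}\Sigma=F_\lambda(\delta_{\bar x})-F_\lambda(P_0)\le F_\lambda(\delta_{\bar x})-F_\lambda(\bar P)\le\tfrac12(D+1)^2.$$
This proves (A.3).

*Step 2: Quadratic growth of the transport cost.* In this proof, potentials are set to $+\infty$ outside $K$. For nearly uniform $P,P'$ and a potential $\varphi$ of $(P,P_j)$, Kantorovich duality gives
$$H_j(P')-H_j(P)\ge\int(q-\varphi)\,d(P'-P).\tag{A.4}$$
We strengthen this at $P=U$. Related strong convexity estimates appear in Carlier et al. (2024a).

Fix a closed axis-parallel cube $S\subset\operatorname{int}K$, and let $\varphi_j^U$ be a potential of $(U,P_j)$. Then
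$$\partial\varphi_j^U(S)\subseteq\bar B(m_j,Cs_j).\tag{A.5}$$
To see this, let $x\in S$, let $y\in\partial\varphi_j^U(x)$ differ from $m_j$, and let $2\rho=\operatorname{dist}(S,\partial K)$. For almost every $z\in B(x+\rho e(y),\rho/2)$, monotonicity gives
$$\langle\nabla\varphi_j^U(z)-m_j,z-x\rangle\ge\langle y-m_j,z-x\rangle\ge\tfrac\rho2|y-m_j|.$$
Thus $|\nabla\varphi_j^U(z)-m_j|\ge|y-m_j|/3$ on this ball. Integrating with respect to $U$ proves (A.5).

Now suppose $s_j\le s_0$, and let $u\in C^1(\mathbb R^d)$ be supported in $S$ with $|\nabla u|\le1$. We claim that
$$H_j(P')-H_j(U)\ge\int(q-\varphi_j^U)\,d(P'-U)+c\Big(\int u\,d(P'-U)\Big)^2,\tag{A.6}$$
with $c=c(K,\Lambda)$.

For $|t|\le1$, let $\psi_t=(\varphi_j^U-tu)^*$ be the Legendre transform. The function $\psi=\psi_0$ is finite, with subgradients in $K$, and $(\nabla\psi)_\#P_j=U$. Fix a point $y$ where $\psi$ is differentiable, and let $x_t\in K$ attain the supremum defining $\psi_t(y)$. Then $x_0=\nabla\psi(y)$, and
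$$\psi_t(y)\le\psi(y)+tu(x_t),\qquad y+t\nabla u(x_t)\in\partial\varphi_j^U(x_t).$$
The second relation gives $x_t\in\partial\psi(\bar B(y,|t|))$. Hence $|u(x_t)-u(x_0)|\le\omega_\psi(y,|t|)$.

The difference $u(x_t)-u(x_0)$ vanishes unless $x_t$ or $x_0$ lies in $S$. In that case $|y-m_j|\le Cs_0+1$, by (A.5). Lemma A.1 and the density bound now give
$$\int\psi_t\,dP_j\le\int\psi\,dP_j+t\int u\,dU+C_2t^2,$$
where we take $C_2\ge D$. By weak duality,
$$H_j(P')\ge\int(q-\varphi_j^U+tu)\,dP'+\int(q-\psi_t)\,dP_j,$$
with equality when $t=0$ and $P'=U$. Choosing $t=\int u\,d(P'-U)/(2C_2)$ proves (A.6).

*Step 3: Random targets.* In Steps 3 and 4, constants without the subscript $A$ are independent of $A$. Write $x=(z,x')\in\mathbb R^2\times\mathbb R^{d-2}$. Divide $S$ into cubes of side $2h$ with centres $(z_i,x_i')$. Fix a nonzero $\zeta\in C_c^\infty((-1,1)^{d-2})$ with $0\le\zeta\le1$, and set
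$$\beta_i(x)=\kappa\,b_A\Big(\frac{z-z_i}h\Big)\zeta\Big(\frac{x'-x_i'}h\Big).$$
When $d=2$, omit $\zeta$ and all integrals in $x'$. Choose $\kappa>0$, independently of $A$ and $h$, so that $|\beta_i|\le\eta/|K|$. Each $\beta_i$ is orthogonal to affine functions.

For signs $\sigma_i=\pm1$, put $\beta_\sigma=\sum_i\sigma_i\beta_i$ and $P_\sigma=U+\beta_\sigma\,dx$. This is a target of the required form. By (A.1), $\int\beta_\sigma^2\ge c$ and $|\nabla\beta_\sigma|\le CA/h$. Taking $u=c(h/A)\beta_\sigma$ in (A.6), and using (A.4) when $s_j>s_0$, gives
$$H_j(P_\sigma)-H_j(U)\ge\int(q-\varphi_j^U)\beta_\sigma+cA^{-2}h^2\,\mathbf 1\{s_j\le s_0\}.\tag{A.7}$$

*Step 4: The first-order term.* Integrating the line bound in (A.1) gives $|\int g_A|\le CA^{-5/2}$. Two integrations by parts then show that $|\int q\beta_\sigma|\le CA^{-5/2}h^2$.

By (A.5), $\varphi_j^U-\langle m_j,\cdot\rangle$ agrees on $S$ with a convex $Cs_j$-Lipschitz function on $\mathbb R^d$. Let $f_{x'}$ be the planar slice of that function at $x'$. For $a_i=\int\varphi_j^U\beta_i$, Lemma A.2 and rescaling give
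$$|a_i|\le\kappa h^3\int_{x_i'+[-h,h]^{d-2}}\Big[C_0A^{-5/2}\omega_{f_{x'}}(z_i,h)+C_A\,Mf_{x'}(B(z_i,h))^{1/2}\Big]dx'.$$
For fixed $x'$, sum over the planar grid. The oscillations sum to at most $Cs_j/h$, by Lemma A.1. The Monge–Ampère masses sum to at most $Cs_j^2$, because the discs are disjoint and all subgradients have norm at most $Cs_j$. Using Cauchy–Schwarz in $x'$, we can therefore write $a_i=a_i'+a_i''$ with
$$\sum_i|a_i'|\le Cs_jA^{-5/2}h^2,\qquad\sum_i|a_i''|^2\le C_As_j^2h^{d+4}.$$

These numbers do not depend on $\sigma$. For independent uniform signs, Hoeffding's inequality gives
$$\mathbb P\Big(\sum_i\sigma_ia_i''>s_jA^{-5/2}h^2\Big)\le\exp(-c_Ah^{-d}).$$
Take the coarsest subdivision of $S$ with $J\exp(-c_Ah^{-d})<1$. Then $h\ge c_A'(\log J)^{-1/d}$, and some $\sigma$ avoids this event for all $j$. For this $\sigma$, (A.7) becomes
$$H_j(P_\sigma)-H_j(U)\ge h^2\big[cA^{-2}\mathbf 1\{s_j\le s_0\}-CA^{-5/2}(1+s_j)\big]\quad\text{for all }j.$$

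*Step 5: Conclusion.* Under (A.3), the controls with $s_j\le s_0$ carry weight at least $1/2$. We can thus fix $A$, depending only on $K,\Lambda,\eta$, so that every $\lambda$ satisfying (A.3) has
$$F_\lambda(P_\sigma)-F_\lambda(U)\ge ch^2.\tag{A.8}$$
Take $P_0=P_\sigma$. Errors exceeding $1$ already satisfy the proposition, so by Step 1 we may assume (A.3).

For a barycenter $\bar P$, combine (A.8), $F_\lambda(U)\ge F_\lambda(\bar P)$ and (A.2). This gives $W_2^2(P_0,\bar P)\ge ch^2$.

For the tangential projection, let $\Phi=\sum_j\lambda_j\varphi_j$, where $\varphi_j$ is a potential of $(P_0,P_j)$. By construction, $\beta_\sigma$ is the divergence of a smooth field supported in $S$ and bounded by $Ch$. Apply (A.4) with $P=P_0$ and $P'=U$, and integrate by parts:
$$ch^2\le\int(q-\Phi)\beta_\sigma\le Ch\,\|\nabla\Phi-\mathrm{Id}\|_{L^2(P_0)}.$$
Both errors are at least $ch$, which proves the proposition. ∎

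**Proof of Corollary 3.1.** For the lower bound, choose $\eta$ with $(1+\eta)/|K|\le\Lambda$.

The upper bound is a standard covering argument. Let $v_k(P)$ be the vector of masses of the $2^{kd}$ dyadic subcubes of a fixed cube containing $K$. By Weed and Bach (2019, Proposition 1),
$$W_2^2(P,P')\le C\Big(4^{-m}+\sum_{k=1}^m4^{-k}\|v_k(P)-v_k(P')\|_1\Big).$$
The possible values of $v_k$ can be partitioned into at most $(5\cdot8^{m-k})^{2^{kd}}$ sets of $\ell^1$-diameter at most $8^{-(m-k)}$. Doing this for all $k\le m$ divides $\mathcal D_\Lambda(K)$ into at most $\exp(C2^{md})$ classes of $W_2$-diameter at most $C2^{-m}$. Take one control from each class, and use $r(P_0)\le\min_jW_2(P_0,P_j)$. ∎

### A.3. Controls with bounded supports

For a set $Y$ of at most $n$ points, let $\mathcal Q(Y,k)$ be the set of probability measures on $Y$ with masses in $k^{-1}\mathbb Z$. It has at most $(k+1)^{n-1}$ elements.

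**Lemma A.3.**

1. *Let $\varphi$ be a random maximum of affine functions with slopes in $Y$. For every absolutely continuous $P_0$ on $K$, some convex combination of the optimal maps from $P_0$ to the elements of $\mathcal Q(Y,k)$ is within $2n\operatorname{diam}(Y)k^{-1/2}$ of $\mathbb E\nabla\varphi$ in $L^2(P_0)$.*
2. *Suppose that $\mathrm{Id}=\sum_\alpha w_\alpha\mathbb E\nabla\varphi_\alpha$ almost everywhere on $K$, for countably many $w_\alpha\ge0$ with $\sum w_\alpha=1$ and $\sum\sqrt{w_\alpha}<\infty$. Suppose that each $\varphi_\alpha$ is as in part 1, with a nonrandom slope set $Y_\alpha\subset L$ of at most $n$ points, where $n\ge2$. Then $E_J(K,L)\le CJ^{-1/(2n-2)}$.*

*Proof.* Let $T,T'$ be the optimal maps from $P_0$ to two measures on $Y$ with mass vectors $m,m'$. Bansil and Kitagawa (2020, Theorem 1.3) show that $P_0(T\ne T')\le4n\|m-m'\|_1$.

Each realization of $\nabla\varphi$ is the optimal map onto its own pushforward. Round the masses of that pushforward to an element of $\mathcal Q(Y,k)$, with $\ell^1$-error at most $n/k$. The optimal map changes by at most $2n\operatorname{diam}(Y)k^{-1/2}$ in $L^2(P_0)$. Taking expectations proves part 1.

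For part 2, let $\varepsilon$ be small. For each $\alpha$ with $w_\alpha\ge\varepsilon^2$, include $\mathcal Q(Y_\alpha,\lceil w_\alpha/\varepsilon^2\rceil)$ among the controls. Assign the remaining weight to any one of these controls. Each index, retained or not, contributes error at most $C\varepsilon\sqrt{w_\alpha}$. The total error is at most $C\varepsilon$, and the number of controls is at most
$$\sum_\alpha(3w_\alpha/\varepsilon^2)^{n-1}\le3^{n-1}\varepsilon^{-(2n-2)}.\qquad∎$$

**Proof of Proposition 3.2.** Steps 1–3 prove part 1. Step 4 proves part 2, and Step 5 proves part 3.

*Step 1: Constants and targets.* Distances between functions are taken in $C(K)$, and $\mathcal F=\mathcal F_{n-1}(L)$. By assumption, $3\eta:=\operatorname{dist}(q,\operatorname{conv}\mathcal F)$ is positive. Put
$$G=\operatorname{diam}K\cdot\operatorname{diam}L,\qquad\tau=\frac{\eta}{\operatorname{diam}K+\operatorname{diam}L}.$$
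Choose a $\tau$-net $x_1,\dots,x_M$ of $K$ consisting of interior points. Put $\rho=\tau/(4M)$, and choose a finite $\rho$-net $Z$ of $L$. Choose $s>0$ so that all balls $\bar B(x_i,2\sqrt d\,s)$ lie in $K$ and
$$16d^2Ms/\rho<\eta/G.$$

By the Arzelà–Ascoli theorem, there is $\kappa>0$ with the following property. Any convex $\Phi$ with subgradients in $L$ and $\|\nabla\Phi-\mathrm{Id}\|_{L^2(U)}\le\kappa$ satisfies, after adding a constant,
$$\|\Phi-q\|_{C(K)}\le\min(\eta,s^2).\tag{A.9}$$

Let $\mu_i$ be a probability measure with smooth density supported in $B(x_i,s)$. For $a\in\Delta^M$ and $0<\delta<1$, consider the target
$$P_0=(1-\delta)\sum_ia_i\mu_i+\delta U.$$
Suppose that $r(P_0)\le\kappa\sqrt\delta$, with optimal weights $\lambda$. Take the potentials $\varphi_j$ finite with subgradients in $L$. Since $P_0\ge\delta U$, the function $\Phi=\sum_j\lambda_j\varphi_j$ satisfies (A.9).

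*Step 2: One control records $n-1$ sums of masses.* By (A.9), $\sum_j\lambda_j\operatorname{dist}(\varphi_j,\mathcal F)\ge2\eta$. Each distance is at most $G$. Hence the indices with $\operatorname{dist}(\varphi_j,\mathcal F)>\eta$ carry weight at least $\eta/G$.

On the other hand, Lemma A.1 and (A.9) give
$$\sum_j\lambda_j\omega_{\varphi_j}(x_i,s)\le\frac2s\mathsf D_s\Phi(x_i)\le16d^2s.$$
By Markov's inequality and the choice of $s$, some $j$ satisfies both
$$\operatorname{dist}(\varphi_j,\mathcal F)>\eta\qquad\text{and}\qquad\omega_{\varphi_j}(x_i,s)\le\rho\ \text{ for all }i.$$

Choose $y_i\in\partial\varphi_j(x_i)$ and $z_i\in Z$ with $|y_i-z_i|\le\rho$. Join $i$ and $i'$ whenever $|z_i-z_{i'}|\le4\rho$, and let $I_1,\dots,I_k$ be the components of this graph. Within each component, the $y_i$ have diameter at most $\tau$.

We claim that $k\ge n$. The function $\max_i[\varphi_j(x_i)+\langle y_i,x-x_i\rangle]$ is within $\tau\operatorname{diam}L$ of $\varphi_j$ on $K$. Replace the $y_i$ in each component by one of them. This changes the function by at most $\tau\operatorname{diam}K$ and produces an element of $\mathcal F_k(L)$. If $k\le n-1$, this contradicts $\operatorname{dist}(\varphi_j,\mathcal F)>\eta$.

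The sets $V_l=\bigcup_{i\in I_l}\bar B(z_i,2\rho)$ are disjoint, and $\nabla\varphi_j$ maps $B(x_i,s)$ into $\bar B(z_i,2\rho)$. Since $P_j=(\nabla\varphi_j)_\#P_0$,
$$\Big|P_j(V_l)-\sum_{i\in I_l}a_i\Big|\le\delta,\qquad l=1,\dots,n-1.\tag{A.10}$$

*Step 3: Counting.* Draw $a$ uniformly from $\Delta^M$. Fix $j$ and a tuple $(z_i)\in Z^M$ whose graph has at least $n$ components. The $n-1$ sums in (A.10) and their complement have a Dirichlet distribution with positive integer parameters. Its density is at most $M!$, so (A.10) has probability at most $M!(2\delta)^{n-1}$.

Choose $\delta=cJ^{-1/(n-1)}$ so that $J|Z|^MM!(2\delta)^{n-1}<1$. Some $a$ then violates (A.10) for every $j$ and every such tuple. The corresponding target has $r(P_0)>\kappa\sqrt\delta$, which proves part 1.

*Step 4: The upper bound.* The slopes in (2.2) may vary continuously, whereas Lemma A.3 requires countably many slope sets. We approximate with finitely many sets and expand the remainder in hinge functions, following the Fourier argument of Barron (1993) and Breiman (1993).

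After a translation, $\bar B(0,r_0)\subseteq K\subseteq\bar B(0,R)$ for some $r_0,R>0$. Choose $t>1$ and $\theta\in(0,1)$ with $tL'\subseteq(1-\theta)L$. The rescaling $\varphi\mapsto t^2\varphi(\cdot/t)$ shows that, on $tK$, $q$ is a uniform limit of finite sums
$$\sum_\alpha v_\alpha\varphi_\alpha,\qquad\varphi_\alpha\in\mathcal F_n(L),\quad v_\alpha\ge0,\quad\sum_\alpha v_\alpha=1-\theta.$$
Convolve with a fixed even mollifier $\varrho$ of small support. This changes $q$ only by a constant, and gives convergence in $C^{2d+3}$ near $K$. Each $\varphi_\alpha*\varrho$ is the mean of a random translate of $\varphi_\alpha$, so it uses a fixed slope set.

For any $\gamma\in(0,1)$, we can therefore write
$$q=(1-\gamma)\sum_\alpha v_\alpha\,\varphi_\alpha*\varrho+\gamma q+g+\text{const}\quad\text{on }K.$$
After multiplication by a fixed cutoff, $g$ is smooth and supported in $tK$, and its $C^{2d+3}$ norm is as small as we wish. Expand it in a Fourier series on a larger cube:
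$$g=\text{const}+\sum_{\xi\ne0}a_\xi\cos(\langle\xi,x\rangle+b_\xi),\qquad|a_\xi|\le C\|g\|_{C^{2d+3}}|\xi|^{-2d-3}.$$
We arrange that $\sum|a_\xi||\xi|^2\le\gamma$ and $|\nabla g|\le\gamma$. Up to a constant,
$$\gamma q+g=\sum_\xi\Big[a_\xi\cos(\langle\xi,x\rangle+b_\xi)+\tfrac12|a_\xi|\langle\xi,x\rangle^2\Big]+\tfrac12\Big\langle x,\Big(\gamma I-\sum_\xi|a_\xi|\xi\xi^\top\Big)x\Big\rangle.$$
The last matrix is positive semidefinite. Diagonalizing it turns the right side into $\sum_if_i(\langle\nu_i,x\rangle)$, where
$$|\nu_i|=1,\qquad0\le f_i''\le p_i,\qquad\sum_ip_i\le(d+2)\gamma,\qquad\sum_i\sqrt{p_i}<\infty.$$

On $[-R,R]$, $f_i(u)$ is an affine function plus $\int_{-R}^Rf_i''(v)(u-v)_+\,dv$. Thus, up to an affine function, the $i$th term is $w_i$ times the mean of a random hinge with slopes in $\{0,r_0\nu_i\}$, where $w_i\le2Rp_i/r_0$.

The difference between $\gamma q+g$ and the sum of these means is affine on $K$. Its slope $y$ has norm at most $C\gamma$, because both functions have gradients of that size. For small $\gamma$, the unused weight
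$$w_0=1-(1-\gamma)(1-\theta)-\sum_iw_i$$
is at least $\theta/2$, and $y/w_0\in L$. Assign this weight to $\langle y/w_0,\cdot\rangle$. Lemma A.3(2) now proves part 2.

*Step 5: Finiteness of $N(t)$.* We use stochastic rounding. Let $V$ be uniform on $[0,1]$ and put
$$\varphi(x)=\sum_{i=1}^d\int_0^{x_i}h\lfloor u/h+V\rfloor\,du.$$
Then $\mathbb E\nabla\varphi(x)=x$ and $|\nabla\varphi(x)-x|\le h\sqrt d$. For $t>1$ and small $h$, $\varphi$ agrees on $K$ with a maximum of affine functions whose slopes lie in the finite set $h\mathbb Z^d\cap tK$. So $N(t)$ is finite, and it is nonincreasing by definition.

If $N$ does not jump at $t$, then $N(t')=N(t)$ for some $1<t'<t$. Apply parts 1 and 2 with $n=N(t)$ and $L'=t'K$. ∎

## Appendix B. Proofs for the examples

**Proof of Proposition 4.1.** Let $V$ be uniform on $[0,1]$. The function $\sum_i(x_i-V)_+$ has slopes in $\{0,1\}^d$ and satisfies (2.2). Hence $N(K,K)\le2^d$, and Lemma A.3(2) gives the upper bound.

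Conversely, let $\varphi$ satisfy (2.2) with a random finite slope set $Y\subset K$. For a vertex $v$, the function $y\mapsto\|y-v\|_1$ is affine on $K$. For almost every $x\in K$, therefore,
$$\mathbb E\min_{y\in Y}\|y-v\|_1\le\mathbb E\|\nabla\varphi(x)-v\|_1=\|x-v\|_1.$$
Letting $x\to v$ shows that $Y$ contains every vertex almost surely. So $N(K,K)=2^d$, and Proposition 3.2(1) gives the lower bound. ∎

**Proof of Proposition 4.2.**

*Step 1: The threshold $t=d$.* If $V$ is uniform on $[-1,1]$, then on $B$
$$\frac1d\sum_{i=1}^d\mathbb E\big[d\,|x_i-V|\big]=q(x)+\frac d2.$$
The $i$th term has slopes $\pm de_i$. For $t\ge d$, this gives $N(B,tB)=2$ and, by Lemma A.3(2), $E_J(B,tB)\le CJ^{-1/2}$.

For the converse, take an even $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$. There is $g\in C_c^\infty(\operatorname{int}B)$ whose integral over $\{\langle\nu,x\rangle=s\}$ equals $\chi(s)$ for every unit vector $\nu$. This is the radial case of the range and support theorems for the Radon transform (Helgason, 1999, Chapter I, §2).

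Every $\varphi\in\mathcal F_2(tB)$ is an affine function plus $w(\langle\nu,x\rangle-s)_+$ with $0\le w\le2t$. Hence
$$\int\varphi\,\Delta g=w\chi(s)\le2t,\qquad\int q\,\Delta g=d\int g=d\int\chi.$$
If $N(B,tB)=2$, then $d\int\chi\le2t$. Letting $\int\chi\to2$ gives $t\ge d$. The lower bounds in part 1 follow from Proposition 3.2(1).

*Step 2: The number of levels.* Suppose (2.2) holds with a random set $Y\subset tB$ of at most $n$ slopes. For almost every $x\in B$,
$$\mathbb E\operatorname{dist}(x,Y)^2\le\mathbb E|\nabla\varphi(x)-x|^2\le t^2-|x|^2.$$
By continuity, $\mathbb E\operatorname{dist}(x,Y)^2\le t^2-1$ on the unit sphere. Any $n$ balls of radius $cn^{-1/(d-1)}$ cover at most half of the sphere. Averaging over the sphere gives $t^2-1\ge cn^{-2/(d-1)}$.

For the upper bound we use the classical approximation of a ball by polytopes; compare Dudley (1974). For $0<\ell<1$, let $\Theta$ be an $\ell$-net of the sphere with at most $C\ell^{-(d-1)}$ points. For a rotation $O$, put $p_O(x)=\max_{\theta\in\Theta}\langle O\theta,x\rangle$. Then
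$$(1-\ell^2/2)|x|\le p_O(x)\le|x|.$$
With $V$ uniform on $[0,1]$, the function $(p_O-V)_+$ has slopes in $O\Theta\cup\{0\}$ and mean $p_O^2/2$ on $B$.

For uniformly random $O$, the function $\mathbb E\,p_O^2/2$ is radial and homogeneous of degree two. It therefore equals $\mu q$ for some $\mu\in[1-\ell^2,1]$. Dividing by $\mu$ and taking $\ell^2=1-1/t$ proves part 2.

*Step 3: The upper bound for $t=1$.* Take $\ell=\sqrt\varepsilon$ and $n=|\Theta|+1$. Round $O$ to a point $\hat O$ of an $\varepsilon^2$-net of the rotation group with at most $(C/\varepsilon^2)^{d^2}$ elements. The convex function $\Psi=\mathbb E\,p_{\hat O}^2/2$ is within $C\varepsilon^2$ of $\mu q$ on $2B$. Difference quotients with step $\varepsilon$ give $|\nabla\Psi(x)-x|\le C\varepsilon$ almost everywhere on $B$.

Apply Lemma A.3(1) to each slope set $\hat O\Theta\cup\{0\}$ with $k=\lceil n^2/\varepsilon^2\rceil$. The resulting controls fit every target within $C\varepsilon$, and their number satisfies
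$$\log J\le C\varepsilon^{-(d-1)/2}\log(1/\varepsilon).\tag{B.1}$$

*Step 4: The lower bound for $t=1$.* For a finite convex $f$ and $y\in\partial f(0)$, we have
$$\int_B|\nabla f-y|\,dx\le d(d+1)\int_B\langle\nabla f(x),x\rangle\,dx.\tag{B.2}$$
To prove this, subtract a supporting affine function so that $y=0$ and $f\ge0=f(0)$. The variation of $f$ on a chord is at most the sum of its endpoint values, so the left side is at most $d\int_{\partial B}f$. In polar coordinates, both $r^d$ and $\partial_rf$ are nondecreasing. Chebyshev's integral inequality gives $\int_B\langle\nabla f,x\rangle\ge(d+1)^{-1}\int_{\partial B}f$, and (B.2) follows.

Suppose that $J$ controls on $B$ fit every target within $\varepsilon$. Let $\ell=A\sqrt\varepsilon$, where $A\ge1$ is a constant chosen below and $\varepsilon$ is small. Choose an even number $M\ge c\ell^{-(d-1)}$ of $\ell$-separated points $x_i$ with $|x_i|=1-\varepsilon$. Let $\mu_i$ be uniform on $B(x_i,\varepsilon)$.

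Draw the odd-indexed masses $a_i$ independently and uniformly from $[1/(2M),3/(2M)]$, and set $a_{2k}=2/M-a_{2k-1}$. Consider the target $P_0=\sum_ia_i\mu_i$, with optimal weights $\lambda$, and choose $y_{ij}\in\partial\varphi_j(x_i)\subseteq B$. Rescaling (B.2) and averaging gives
$$\sum_j\lambda_j\sum_ia_i\int|\nabla\varphi_j-y_{ij}|\,d\mu_i\le C\sum_ia_i\int\Big\langle\sum_j\lambda_j\nabla\varphi_j,\frac{x-x_i}\varepsilon\Big\rangle d\mu_i\le C\varepsilon.$$
Also, $|\nabla\varphi_j|\le1$, and $|x|\ge1-2\varepsilon$ on the support of $P_0$. Hence
$$\sum_j\lambda_j\|\nabla\varphi_j-\mathrm{Id}\|_{L^2(P_0)}^2\le1-(1-2\varepsilon)^2+2\varepsilon\le6\varepsilon.$$
Adding the two bounds, we find one $j$ for which both quantities being averaged are at most $C\varepsilon$. Write $y_i=y_{ij}$. Since $|\nabla\varphi_j-y_i|\le2$, it follows that
$$\sum_ia_i\int|\nabla\varphi_j-y_i|\,d\mu_i\le C\varepsilon,\qquad\sum_ia_i|y_i-x_i|^2\le C\varepsilon,\tag{B.3}$$
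with $C$ independent of $A$.

Call $i$ *displaced* if $|y_i-x_i|>\ell/4$. By (B.3), we can fix $A$ so that at most $M/20$ indices are displaced. Call $i$ *clean* if it is not displaced and $B(x_i,\ell/2)$ contains no $y_{i'}$ with $i'\ne i$. These open balls are disjoint, so at least $9M/10$ indices are clean.

Let $u_i$ be a $(4/\ell)$-Lipschitz function equal to $1$ on $\bar B(x_i,\ell/4)$ and to $0$ outside $B(x_i,\ell/2)$. Then $\sum_i|u_i(y)-u_i(y')|\le8|y-y'|/\ell$. For clean $i$, we also have $\sum_{i'}a_{i'}u_i(y_{i'})=a_i$. The first bound in (B.3) gives
$$\sum_{i\text{ clean}}\Big|\int u_i\,dP_j-a_i\Big|\le C\varepsilon/\ell\le C\sqrt\varepsilon.$$
By Markov's inequality, all but $M/5$ indices satisfy $|\int u_i\,dP_j-a_i|\le C\sqrt\varepsilon/M$. At least $3M/10$ of them are odd.

For a fixed control, this event has probability at most $2^M(C\sqrt\varepsilon)^{3M/10}$. For every $a$, it occurs for some control. Therefore $J\,2^M(C\sqrt\varepsilon)^{3M/10}\ge1$, and for small $\varepsilon$
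$$\log J\ge c\varepsilon^{-(d-1)/2}\log(1/\varepsilon).$$
Inverting this bound and (B.1) proves part 3. ∎
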